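# The Price of Accuracy in Coresets for Projective Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $(j,k)$-projective clustering, $k$ flats of dimension $j$ are fitted to a set $P\subset\mathbb R^d$. For points on an integer grid, $L_\infty$ coresets with error $1+\varepsilon$ and size polynomial in $1/\varepsilon$ are known to exist. We ask for the degree of that polynomial, and show that each flat contributes $\max\{\frac{j-1}2,\frac{j+1}4\}$ to it. If $P$ lies in a $j$-flat, the optimal exponent is $k(j-1)/2$ for all $j\ge3$, but it is $3k/4$ for $j=2$ and even $k$. General inputs add at most $d-j$. We also obtain the optimal exponents $3/2$ for two lines in the plane and $2$ for two planes in space. The upper bounds come from an incidence theorem for points and half-hyperplanes.

## 1 INTRODUCTION

A coreset is a small part of a dataset that answers a family of queries almost as the whole dataset would. Its usefulness depends on how quickly it grows as the permitted error shrinks. This paper studies that growth for projective clustering.

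A query in $(j,k)$-projective clustering is a union $\mathcal F$ of $k$ affine $j$-flats. A subset $S\subseteq P$ is an *$L_\infty$ $\varepsilon$-coreset* if every query satisfies
$$\max_{p\in P}\operatorname{dist}(p,\mathcal F)\le(1+\varepsilon)\max_{q\in S}\operatorname{dist}(q,\mathcal F).$$
The case $j=1$ is the $k$-line center problem, and $j=d-1$ is covering by $k$ slabs of equal width.

### 1.1 Related Work

For a single flat, $\varepsilon$-kernels give coresets of size $O(\varepsilon^{-(d-1)/2})$ [AHV05]. This exponent goes back to Dudley [Dud74]. For $k$ lines, Agarwal, Procopiuc and Varadarajan [APV05] obtained size $O(\varepsilon^{-(k+d-1)})$ when $d$ and $k$ are fixed. For two lines in the plane, Chung, Maheshwari and Smid [CMS26] recently obtained $O(\varepsilon^{-2})$.

Har-Peled [Har04] showed that small coresets do not exist for two planes in $\mathbb R^3$. Edwards and Varadarajan [EV05] restored them for integer coordinates bounded by $\Delta$, with size $(\log\Delta/\varepsilon)^{f(d,k)}$ for some function $f$. Tukan, Wu, Zhou, Braverman and Feldman [TWZBF22] reduce the dependence on $d$ by replacing the $\varepsilon$-net in that construction with a Löwner ellipsoid argument for points lying in a $j$-flat. In exchange, their approximation factor is a constant rather than $1+\varepsilon$.

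This raises the question of what the abandoned accuracy really costs. In particular, can several flats together force more points than the product of what each forces alone?

### 1.2 Our Contributions

In terms of the exponent of $1/\varepsilon$, for inputs in a $j$-flat, they can exactly when $j\le2$. Put
$$\rho_m=\max\Big\{\frac{m-1}2,\frac{m+1}4\Big\},\qquad\text{so that}\quad \rho_1=\tfrac12,\quad\rho_2=\tfrac34,\quad\rho_m=\tfrac{m-1}2\ \ (m\ge3).$$

**Theorem 1.1 (Small coresets).** Fix $1\le j<d$, $k\ge1$ and $\delta>0$. There is a constant $C$ such that, for all $\varepsilon\in(0,1)$ and $\Delta\ge2$, every $P\subseteq\{-\Delta,\dots,\Delta\}^d$ has an $L_\infty$ $\varepsilon$-coreset of size at most
$$C\varepsilon^{-\sigma-\delta}\log^C\Delta,\qquad \sigma=\min\{k\rho_j+d-j,\ k\rho_d\}.$$
If $P$ lies in a $j$-flat, this holds with $\sigma=k\rho_j$ and with $C$ independent of $d$.

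**Theorem 1.2 (Lower bound).** Let $k'=k$ if $j\ge3$ or $k$ is even, and $k'=k-1$ otherwise. For every $\delta>0$ and all small $\varepsilon$, some $j$-flat contains a set of at least $\varepsilon^{-k'\rho_j+\delta}$ integer points, with $\Delta=\varepsilon^{-O(1)}$, whose only $L_\infty$ $\varepsilon$-coreset is the set itself.

**Table 1.** Exponents of $1/\varepsilon$, ignoring $\delta$ and powers of $\log\Delta$. The earlier bounds for lines need no grid.

| Problem | Earlier upper bound | Our lower bound | Our upper bound |
|---|---|---|---|
| $j\ge3$, $P$ in a $j$-flat | $f(d,k)$ | $k(j-1)/2$ | $k(j-1)/2$ |
| $j=2$, $P$ in a plane, $k$ even | $f(d,k)$ | $3k/4$ | $3k/4$ |
| $j\ge3$, general $P$ | $f(d,k)$ | $k(j-1)/2$ | $k(j-1)/2+d-j$ |
| $k$ lines in $\mathbb R^d$ | $k+d-1$ | $\lfloor k/2\rfloor$ | $k/2+d-1$ |
| Two lines in $\mathbb R^2$ | $2$ | $3/2$ | $3/2$ |
| Two planes in $\mathbb R^3$ | $f(3,2)$ | $2$ | $2$ |

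The main task is to bound the size of a set in which every point can be separated from all the others by $k$ slabs. We take a hypothetical set that exceeds the bound and count the slabs that matter at its largest scale. Convexity rules out one slab, and a volume count rules out three. With two, the slabs must form two opposite stacks that leave most of a thin half-hyperplane uncovered. An incidence theorem then finds an input point there.

That theorem extends work of Cohen, Pohoata and Zakharov [CPZ25]. They proved that, among $N$ points of the unit square, each with a line through it, some point is within $N^{-2/3+o(1)}$ of another point's line. Appendix A follows their method, which uses the high–low technique of [GSW19]. We add arbitrary dimension, a prescribed side, and the avoidance of given strips. Our lower bound for $j=2$ uses a number field construction that we recall from Pohoata's proof that $2/3$ is sharp [Poh26]. We prove both ingredients in the form needed here.

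### 1.3 Preliminaries

Logarithms are binary. Constants in $\lesssim$ and $O(\cdot)$ may depend on the dimension, on $k$, and on other fixed parameters.

**Definition 1.3 (Isolated set).** A *slab at $p$* is a set $\{x:a\le\langle\ell,x-p\rangle\le b\}$ with $0<a\le b$. Its *ratio* is $b/a$. A finite set $W\subset\mathbb R^m$ is *$(k,\Lambda)$-isolated* if, for every $p\in W$, the set $W\setminus\{p\}$ is covered by slabs $S_{p,1},\dots,S_{p,k}$ at $p$ whose ratios have product at most $\Lambda$.

This notion is affinely invariant. We write $\ell_i,a_i,b_i$ for the parameters of $S_{p,i}$, suppressing $p$.

**Definition 1.4 (Flags and boxes).** A *flag* $p=(x_p,y_p,\theta_p)\in\mathbb R^{m-1}\times\mathbb R\times\mathbb R^{m-1}$ is a point $(x_p,y_p)$ together with the hyperplane of slope $\theta_p$ through it. The height of $q$ above this hyperplane is
$$D(p,q)=y_q-y_p-\langle\theta_p,x_q-x_p\rangle .$$
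For $u,v\ge0$, the *$(u,v)$-box* centered at any flag $p$ is the preimage of $[-1,1]^{2m-1}$ under the *rescaling*
$$q\mapsto\big(\Lambda^u(x_q-x_p),\ \Lambda^{u+v}D(p,q),\ \Lambda^v(\theta_q-\theta_p)\big).$$

Rescaling multiplies $D$ by $\Lambda^{u+v}$ and maps $(u+u',v+v')$-boxes to $(u',v')$-boxes.

We often consider sequences of finite sets with $\Lambda\to\infty$. Then $A\lessapprox B$ means $A\le\Lambda^{o(1)}B$, uniformly over the objects concerned, and $A\approx B$ means that both inequalities hold. The *mass* of a subset is its fraction of the whole set. In probabilities, $p$ and $q$ are independent uniform elements. To *refine* is to pass to a subsequence and to subsets of mass $\gtrapprox1$. If every point carries a nonnegative number, pigeonholing gives a refinement on which its logarithm to base $\Lambda$ converges uniformly to a constant in $[-\infty,\infty]$.

## 2 $L_\infty$ CORESETS FOR PROJECTIVE CLUSTERING

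The following theorem is our main technical result.

**Theorem 2.1 (Size of isolated sets).** For all $m,k\ge1$ and $\delta>0$ there is $C$ such that every $(k,\Lambda)$-isolated set $W\subseteq\{-\Delta,\dots,\Delta\}^m$ has $|W|\le C\Lambda^{\rho_m+\delta}\log^C\Delta$.

We first deduce Theorem 1.1 from it. We then prove it in Sections 2.2 and 2.3, and give the lower bound in Section 2.4.

### 2.1 From Isolated Sets to Coresets

Say that $S$ *dominates* $p$ if $\operatorname{dist}(p,\mathcal F)\le(1+\varepsilon)\max_{q\in S}\operatorname{dist}(q,\mathcal F)$ for every query. A set is *irredundant* if none of its points is dominated by the others. We use sampling in the style of Clarkson [Cla95].

> **Algorithm 1.** *Input:* $P$, and a bound $N$ on the size of its irredundant subsets.
> 1. Set $S=\emptyset$ and $U=P$.
> 2. While $U\ne\emptyset$, add a uniformly random subset of $U$ of size $\min\{2N,|U|\}$ to $S$, and delete from $U$ all points dominated by $S$.
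> 3. Return $S$.

**Lemma 2.2.** Algorithm 1 returns a coreset of expected size $O(N\log(2|P|))$.

*Proof.* Among any $2N+1$ points, those not dominated by the rest form an irredundant set, so there are at most $N$ of them. By symmetry, a random $2N$-subset of $U$ dominates a further random point of $U$ with probability at least $1/2$. Each round therefore at least halves $|U|$ in expectation. ∎

*Proof of Theorem 1.1.* By Lemma 2.2 it suffices to bound the size of an irredundant set $W$. Every $p\in W$ has a query $\mathcal F_p$ with
$$\operatorname{dist}(p,\mathcal F_p)>(1+\varepsilon)r_p,\qquad r_p=\max_{q\in W\setminus\{p\}}\operatorname{dist}(q,\mathcal F_p).$$
Let $F$ be one of its flats, at distance $h$ from $p$, and let $\ell$ be the unit vector from $p$ toward the nearest point of $F$. Every $q$ within $r_p$ of $F$ has $\langle\ell,q-p\rangle\in[h-r_p,h+r_p]$. This is a slab of ratio at most $3/\varepsilon$. Hence $W$ is $(k,(3/\varepsilon)^k)$-isolated, and Theorem 2.1 gives the exponent $k\rho_d$.

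If $P$ lies in a $j$-flat, a coordinate projection maps that flat bijectively onto $\mathbb R^j$ and maps $P$ into the grid. This gives $k\rho_j$, and also $\log|P|\lesssim j\log\Delta$.

For the remaining bound, let $r$ be the smallest $r_p$. At least $(|W|-1)/k$ points lie within $r$ of one $j$-flat. Write this flat as a graph with bounded slopes over $j$ of the coordinates. The offsets of these points in the other $d-j$ coordinates are $O(r)$. So a fraction $\gtrsim\varepsilon^{d-j}$ of the offsets lie within $\varepsilon r/4$ of a single vector. Replace them by that vector.

The moved points lie in one $j$-flat and keep their $j$ integer coordinates. They remain irredundant for the error $\varepsilon/3$, because $1+\frac{3\varepsilon}4\ge(1+\frac\varepsilon3)(1+\frac\varepsilon4)$. The preceding case now gives the exponent $k\rho_j+d-j$. ∎

### 2.2 A First Bound

We adapt the grouping by distance used in [EV05] and [TWZBF22]. Let $W$ be as in Theorem 2.1 and let $Q\subseteq W$.

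A *frame* for the index $i$ is an affinely independent sequence $q_0,\dots,q_r$ in $W$, possibly empty, that lies in $S_{p,i}$ for every $p\in Q$. Writing $A_l=\operatorname{aff}(q_0,\dots,q_l)$, we also require
$$\operatorname{dist}(x,A_{l-1})\le2\operatorname{dist}(q_l,A_{l-1})\qquad\text{for }1\le l\le r,\ x\in Q\cup\{q_{l+1},\dots,q_r\}.$$
The frame is *complete* if $Q\subseteq A_r$. In that case write $x\in Q$ as $q_0+\sum_lc_l(x)(q_l-q_0)$. The component normal to $A_{l-1}$ within $A_l$ gives $|c_l|\le2+2\sum_{l'>l}|c_{l'}|$. Consequently,
$$\|c(x)\|_1\le3^m,\qquad|\langle\ell_i,x-x'\rangle|\le b_i\|c(x)-c(x')\|_1\qquad(p,x,x'\in Q).\tag{1}$$

We start with $Q=W$ and $k$ empty frames. For each nonempty frame, we maintain that the distances from the points of $Q$ to its span are either all zero, or all positive and within a factor $2$ of each other.

To *extend* an incomplete frame by a point $q\in Q$, append $q$, keep only those $p\in Q$ with $q\in S_{p,i}$, and restore the condition on distances. Squared distances are ratios of integer Gram determinants, so the nonzero ones lie between $\Delta^{-O(1)}$ and $\Delta^{O(1)}$. Restoring the condition therefore shrinks $Q$ by a factor $O(\log\Delta)$. At most $k(m+1)$ extensions are possible.

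**Lemma 2.3.** $|W|\lesssim\Lambda^{km}(\log\Delta)^{k(m+1)}$.

*Proof.* Whenever frame $i$ becomes complete, keep a fraction $\gtrsim\Lambda^{-m}$ of $Q$ on which $\|c(x)-c(x')\|_1<1/\Lambda$. By (1), $S_{p,i}$ then misses $Q$ for every $p\in Q$.

While $|Q|\ge2$, take any $q\in Q$. For some $i$ it lies in $S_{p,i}$ for at least $|Q|/2k$ points $p\in Q$. That frame must be incomplete, and we extend it by $q$. The process ends with $|Q|=1$, and multiplying the losses gives the bound. ∎

### 2.3 The Sharp Exponent

A sequence of multisets of at most $\Lambda^{O(1)}$ flags in $[-1,1]^{2m-1}$ is *$(\kappa,T)$-spread* if every $(u,v)$-box with $u+v\le T$ has mass $\lessapprox\Lambda^{-\kappa(u+v)}$. Appendix A proves the following.

**Proposition 2.4 (Incidences on a prescribed side).** Fix $m\ge2$, $\kappa>2\rho_m$ and $T,c>0$. Let $X$ be $(\kappa,T)$-spread, and let $e_1,\dots,e_k\in\mathbb R^{m-1}$ be unit vectors, which may vary along the sequence. Along a subsequence there are $p,q\in X$ with
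$$|D(p,q)|\le\Lambda^{-T},\qquad|\langle e_i,x_q-x_p\rangle|>\Lambda^{-c}\ \text{ for all }i,\qquad\langle e_1,x_q-x_p\rangle<0 .$$

*Proof of Theorem 2.1.* Let $\rho$ be the infimum of the exponents of $\Lambda$ for which the bound holds with some $C$. It is finite by Lemma 2.3. Suppose that $\rho>\rho_m$, and note that then $2\rho>m-1$ and $3\rho>m$.

For each integer $N$, choose an example with $|W|>N\Lambda^{\rho-1/N}\log^N\Delta$. Lemma 2.3 shows that $\Lambda\to\infty$ and $\log\Delta\approx1$ along this sequence. Hence $|W|\approx\Lambda^\rho$.

Let $Q$ denote the current refinement of $W$. Say that a subset of $Q$ *saves* $s$ if it is $(k,\Lambda^{1-s+o(1)})$-isolated. By the definition of $\rho$,
$$\text{a subset that saves }s\text{ has mass}\lessapprox\Lambda^{-\rho s}.\tag{2}$$
In each argument below, $t$ is a sufficiently small positive constant.

**Step 1: Normalization.** Call an index $i$ *light* if $\Pr[q\in S_{p,i}]\le\Lambda^{-c}$ eventually, for some constant $c>0$. Refining preserves this property. If an index with an incomplete frame is not light, then along a subsequence some $q$ lies in $S_{p,i}$ for a mass $\gtrapprox1$ of points $p$. Extending by $q$ is then a refinement. After boundedly many extensions, every index is light or has a complete frame.

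We no longer need the grid, only (2). Since $\rho_m$ increases with $m$, we may replace $\mathbb R^m$ by $\operatorname{aff}Q$. By John's theorem, an affine map puts $Q$ in the unit ball with width $\gtrsim1$ in every direction. Scale each $\ell_i$ to unit length. If $\ell_i$ has become zero, use any unit vector and $a_i=b_i=3$. By (1), $b_i\gtrsim1$ whenever frame $i$ is complete.

Refine so that the $b_i$ have the same order for all $p$, and so that $a_i$, $b_i$ and $|\ell_i\pm\ell_h|$ have limiting exponents. Write
$$a_i\approx\Lambda^{-\alpha_i},\qquad b_i\approx\Lambda^{-\beta_i},\qquad\min_\pm|\ell_i\pm\ell_h|\approx\Lambda^{-\gamma_{ih}},\qquad I_i=[\beta_i,\alpha_i),$$
where infinite exponents are understood as limits. The intervals $I_i$ have total length at most $1$, and $\gamma_{ih}\ge\min\{\gamma_{ig},\gamma_{gh}\}$. Lowering each $b_i$ as far as possible shows:
$$\text{if }|\langle\ell_i,q-p\rangle|\lessapprox\Lambda^{-s_i}\text{ for all }i\text{ and all }p,q\in Q',\text{ then }Q'\text{ saves }\sum_i\big|I_i\cap[0,s_i)\big|.\tag{3}$$

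Call $i$ *wide* if $0\in I_i$. An index with $\beta_i>0$ has an incomplete frame, so it is light. The slabs with $\alpha_i\le0$ miss $Q$ once we refine to a suitable ball of radius $\Lambda^{-o(1)}$. So every index that is not wide is light. In other words, $q$ lies in a wide slab of $p$ except with probability $\Lambda^{-c}$, for some $c>0$.

To *attach flags* with given unit normals $\nu_p$, refine so that the normals lie in a small cap. Then rotate so that $\nu_p$ is a positive multiple of $(-\theta_p,1)$ with $|\theta_p|\le1$.

**Step 2: Exactly two indices are wide.** By Step 1 there is at least one. Some cube of side $\Lambda^{-t}$ has mass $\gtrsim\Lambda^{-mt}$. By (2),
$$\text{the heaviest cube of side }\Lambda^{-t}\text{ does not save }3t.\tag{4}$$
By (3) it saves $t$ for each wide index, so there are at most two. If $m=1$, the same argument excludes two, since $2\rho>1$.

Suppose that only index $1$ is wide, and attach flags with normals $\ell_1$. By (2) and (3), every $(t,t)$-box has mass $\lessapprox\Lambda^{-2\rho t}$. With probability $\gtrsim\Lambda^{-(m-1)t}$, the vectors $x_p+\theta_p$ and $x_q+\theta_q$ are within $\Lambda^{-t}$ of each other. Their squared distance equals
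$$|x_q-x_p|^2+|\theta_q-\theta_p|^2+2D(p,q)+2D(q,p).$$
Except with probability $2\Lambda^{-c}$, both heights are positive, and then $q$ lies in the $(t,t)$-box at $p$. Thus $\Lambda^{-(m-1)t}\lessapprox\Lambda^{-c}+\Lambda^{-2\rho t}$, which is false.

This settles $m=1$. From now on $m\ge2$, and the wide indices are $1$ and $2$.

**Step 3: The wide slabs are nearly parallel.** Suppose that $\gamma_{12}=0$. The unit vector opposite to $\ell_1+\ell_2$ has inner product $-|\ell_1+\ell_2|/2$ with both $\ell_1$ and $\ell_2$. After refining, there are a single unit vector $e$ and a number $\omega\approx1$ with $\langle\ell_1,e\rangle,\langle\ell_2,e\rangle\le-\omega$ for all $p$.

Let $r=\Lambda^{-t}$. Partitioning space into tubes parallel to $e$ shows that, with probability $\gtrsim r^{m-1}$, we have $q-p=\lambda e+z$ with $\lambda\ge0$ and $|z|\le r$. If $\lambda>r/\omega$, neither wide slab contains $q$. Otherwise $q$ lies in a ball of radius $\approx r$ about $p$, and such a ball saves $2t$. Thus $r^{m-1}\lessapprox\Lambda^{-c}+r^{2\rho}$, which is false. Hence $\gamma_{12}>0$.

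**Step 4: Slabs cannot overlap.** We claim the following.

- **(a)** For $s>0$, no two distinct indices satisfy $s\in I_i\cap I_h$ and $|\ell_i-\ell_h|\lessapprox\Lambda^{-s}$.
- **(b)** For $s\ge0$, no three distinct indices have $s$ in all their intervals and $\gamma_{ih}\ge s$ for all their pairs.

For (a), suppose otherwise, with $b_h\le b_i$. Within the cube in (4) we have $|\langle\ell_i-\ell_h,q-p\rangle|\le r$ for some $r\approx\Lambda^{-s-t}$. For small $t$, we have $a_i,a_h\le r$ and $2r\le b_h$. Therefore
$$2r\le\langle\ell_h,q-p\rangle\le b_h\quad\Longrightarrow\quad a_i\le\langle\ell_i,q-p\rangle\le2b_i .$$
So we may double $b_i$ and lower $b_h$ to $2r$, which saves $s+t-\beta_h$. If $h$ is wide, this is at least $s+t\ge3t$. If it is not, this is at least $t$, and the two wide slabs save a further $2t$. Both cases contradict (4).

For $s=0$, (b) is Step 2. For $s>0$, two of three nearly parallel unit vectors point the same way, so (b) follows from (a).

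**Step 5: Choosing a hyperplane.** For an index $g$, let $T(g)$ be the largest number such that the intervals $I_i\cap[0,\gamma_{ig})$ cover $[0,T(g))$ at least twice. Choose $g$ to maximize $T=T(g)$. Then $T\le1/2$, and $T>0$ by Step 3. Put $\gamma_i=\min\{T,\gamma_{ig}\}$, and call $i$ *active* if $\gamma_i\in I_i$.

An active index has $\gamma_{ig}\ge T$. Otherwise $s=\gamma_{ig}<T$ lies in two further intervals $I_h$ with $\gamma_{hg}>s$, contradicting (b). By (b) again, at most two indices are active.

Suppose that two indices $i,h$ are active. Then $\gamma_{ih}\ge T$. If the inequality were strict we would have $T(i)>T$, because replacing $g$ by $i$ does not change the covering below $T$. So $\gamma_{ih}=T$, and (a) gives $|\ell_i+\ell_h|\approx\Lambda^{-T}$. In this case consider the short arc from $\ell_i$ to $-\ell_h$ on the unit sphere. If fewer than two indices are active, consider any great-circle arc of length $\Lambda^{-T}$ starting at $\ell_g$.

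Choose $\nu_p$ on the arc at angle $\gtrapprox\Lambda^{-T}$ from all $2k$ vectors $\pm\ell_1,\dots,\pm\ell_k$, and attach flags with these normals. For every index $i$, the line of $\ell_i$ makes an angle $\approx\Lambda^{-\gamma_i}$ with $\nu_p$. Hence
$$\langle\ell_i,q-p\rangle=\sigma_iD(p,q)+\langle\xi_i,x_q-x_p\rangle,\qquad|\sigma_i|\le1,\quad|\xi_i|\approx\Lambda^{-\gamma_i},\tag{5}$$
where $\sigma_i$ and $\xi_i$ depend on $p$, and $\xi_i$ represents the restriction of $\ell_i$ to $\nu_p^\perp$. If $i$ and $h$ are both active, then $\nu_p$ is a positive combination of $\ell_i$ and $-\ell_h$. So $\xi_i$ and $\xi_h$ are positive multiples of each other.

**Step 6: Finding an uncovered point.** By (5), a $(u,v)$-box satisfies (3) with $s_i=\min\{u+v,\gamma_i\}$. It therefore saves $2\min\{u+v,T\}$. Fix $\kappa\in(2\rho_m,2\rho)$, and fix $T'>T$ with $\kappa'=2\rho T/T'>\kappa$. By (2), $Q$ is $(\kappa',T')$-spread.

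Pigeonholing gives a subset $Q_1$ of mass $\Lambda^{-O(t)}$ and diameter at most $\Lambda^{-t}$, on which each $\xi_i/|\xi_i|$ is within $\Lambda^{-t}$ of a fixed unit vector $e_i$. Among all $(u,v)$-boxes $R$ with $u+v\le T'$, choose one that maximizes
$$\operatorname{mass}(Q_1\cap R)\,\Lambda^{\kappa(u+v)}$$
up to a factor $2$. This quantity is at least $\Lambda^{-O(t)}$ and is $\lessapprox\Lambda^{-(\kappa'-\kappa)(u+v)}$. Hence $u+v=O(t)$. By maximality, the rescaled set $Q_1\cap R$ is $(\kappa,T'')$-spread, where $T''=(T+T')/2$.

Apply Proposition 2.4 to it with $c=t/2$, prescribing the negative sign for an active index if there is one. In the original coordinates we get distinct $p,q$ with $|D(p,q)|\le\Lambda^{-T''}$ and
$$\Lambda^{-\gamma_i-O(t)}\le|\langle\xi_i,x_q-x_p\rangle|\lessapprox\Lambda^{-\gamma_i-t}\qquad\text{for all }i.$$
These inner products are negative for all active indices. Since $\gamma_i\le T<T''$, the second term of (5) dominates the first. Each index now falls into one of three cases.

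- If $\gamma_i<\beta_i$, then $|\langle\ell_i,q-p\rangle|>b_i$.
- If $\gamma_i\ge\alpha_i$, then $|\langle\ell_i,q-p\rangle|<a_i$.
- If $i$ is active, then $\langle\ell_i,q-p\rangle<0$.

So no slab at $p$ contains $q$. This contradiction proves $\rho\le\rho_m$. ∎

### 2.4 The Lower Bound

**Lemma 2.5.** Fix $m,h\ge1$ and a totally real number field of degree $n$. For all large $R$ there is $W\subset\mathbb Z^m$, with coordinates $R^{O(1)}$ and
$$|W|\gtrsim R^{h\left(\frac{m+1}2-\frac1n\right)},$$
such that each $W\setminus\{p\}$ is covered by $2h$ slabs at $p$ of ratio $R$. The slabs come in pairs that are reflections of each other in $p$. If $n=1$, then $h$ slabs suffice.

*Proof.* Let $M$ be a large integer, and let $\mathcal O(M)$ be the set of algebraic integers of the field whose conjugates all have absolute value at most $M$. By lattice point counting, $|\mathcal O(M)|\gtrsim M^n$, and $\mathcal O(M^2)$ has $\gtrsim M^{2n-2}$ elements of trace zero.

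Fix one real embedding. For $z\in\mathcal O(M)^{m-1}$ and $b\in\mathcal O(M^2)$ of trace zero, take the point $(z,z\cdot z+b)$ with slope $2z$. Two different choices give
$$D(p,q)=(z'-z)\cdot(z'-z)+b'-b .$$
This is nonzero: its trace is positive if $z\ne z'$, and otherwise it equals $b'-b$. Its conjugates are $O(M^2)$ and their product is a nonzero integer. Hence $M^{2-2n}\lesssim|D(p,q)|\lesssim M^2$.

Multiply the points by $M^{2n}$ and round to integers, which changes the scaled heights by $O(M)$. We get a set $W_0$ of $\gtrsim M^{n(m+1)-2}$ points with coordinates $O(M^{2n+2})$. Each $p\in W_0$ has a vector $\ell_p$ of length $O(M)$ such that
$$M^2\lesssim|\langle\ell_p,q-p\rangle|\lesssim M^{2n+2}\qquad(q\in W_0\setminus\{p\}).$$
For $n=1$ the inner product is positive.

Let $B=M^{2n+2}$ and $W=\{\sum_{l<h}B^lp_l:p_l\in W_0\}$. Suppose that $l$ is the highest position at which $p$ and $q$ differ. The lower positions contribute only $O(MB^l)$ to $\langle\ell_{p_l},q-p\rangle$. So all such $q$ lie in two opposite slabs of ratio $O(M^{2n})$, or in one if $n=1$. Take $M$ to be a small constant multiple of $R^{1/2n}$, and widen the slabs to ratio $R$. ∎

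*Proof of Theorem 1.2.* The case $k'=0$ is trivial. Apply Lemma 2.5 with $m=j$ and $R=1/\varepsilon$. For $j\ge3$ take $n=1$ and $h=k$. For $j\le2$ take $h=\lfloor k/2\rfloor$ and a totally real field of sufficiently large degree. Place $W$ in $\mathbb R^j\times\{0\}\subset\mathbb R^d$.

Write each slab at $p$ as $\{|g|\le1\}$ with $g$ affine. Then $|g(p)|=\frac{R+1}{R-1}>1+2\varepsilon$. As $\tau\to0$, the distance from $(x,0)$ to the $j$-flat $\{(x',\tau g(x'),0,\dots,0)\}$ is $(1+o(1))\tau|g(x)|$. For small $\tau$, these flats form a query showing that every coreset contains $p$. ∎

## 3 APPLICATIONS

**Two lines and two planes.** For the problems of [CMS26] and [Har04], our bounds match without assuming that the input lies in a flat.

**Corollary 3.1.** On the integer grid, up to powers of $\log\Delta$, the optimal exponent of $1/\varepsilon$ is $3/2$ for two lines in $\mathbb R^2$ and $2$ for two planes in $\mathbb R^3$.

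*Proof.* Theorem 1.1 gives $2\rho_d=(d+1)/2$ for $d\le3$. Conversely, apply Lemma 2.5 with $m=d$, $h=1$, $R=1/\varepsilon$ and $n$ large. The two slabs at $p$ have equal widths, so their middle hyperplanes force $p$ into every coreset. ∎

**$M$-estimators.** Consider the Cauchy, Welsch, Huber, Geman–McClure, Tukey, $L_1$–$L_2$ and Fair losses studied in [TWZBF22]. Each is a non-decreasing function $\Psi$ such that $\Psi(x)/x^2$ is non-increasing and has a finite positive limit at $0$.

**Corollary 3.2.** For any such $\Psi$, Theorems 1.1 and 1.2 hold for the cost $\max_p\Psi(\operatorname{dist}(p,\mathcal F))$. One coreset serves all these losses at once.

*Proof.* An $(\varepsilon/3)$-coreset for distances preserves this cost within $(1+\varepsilon/3)^2\le1+\varepsilon$. In the proof of Theorem 1.2 all distances tend to zero with $\tau$, so the ratio of the losses eventually exceeds $1+\varepsilon$. ∎

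**Unions of convex sets.** Our bound also extends the $\varepsilon$-kernel exponent from one convex set to $k$.

**Corollary 3.3.** Every $P\subseteq\{-\Delta,\dots,\Delta\}^d$ has a subset $S$ of size at most $C\varepsilon^{-k\rho_d-\delta}\log^C\Delta$ with the following property. Whenever compact convex sets $K_1,\dots,K_k$ cover $S$, the sets $K_i+\varepsilon(K_i-K_i)$ cover $P$. The exponent $k\rho_d$ is optimal if $d\ge3$ or $k$ is even.

*Proof.* By separation, $p\notin K+\varepsilon(K-K)$ exactly when $K$ lies in a slab at $p$ of ratio less than $1+1/\varepsilon$. Lemma 2.2 holds unchanged for the corresponding notion of domination. Now apply Theorem 2.1 and Lemma 2.5. ∎

## 4 CONCLUSIONS AND FUTURE WORK

We have shown that the exponent of $1/\varepsilon$ for integer projective clustering is $k\rho_j+O(d)$ for all $j\ge1$. For inputs in a $j$-flat, we have determined it exactly unless $j\le2$ and $k$ is odd. That case, and the additive term for general inputs, are not settled here. Our proof is by contradiction and gives no explicit power of $\log\Delta$. It would be useful to make that power explicit, and to remove the grid assumption from the bound for two lines.

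## A INCIDENCES

### A.1 Comparing Two Scales

Let $X$ be a finite multiset of flags in $[-1,1]^{2m-1}$, with uniform measure $\mu$. Put $c_p=y_p-\langle\theta_p,x_p\rangle$. Let $M_P(K)$ be the largest mass of flags whose $(x,y)$ lies in one cube of side $1/K$, and define $M_L(K)$ in the same way using $(\theta,c)$.

Fix a smooth $\phi\ge0$ that is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$. For a relation $\mathcal R\subseteq X\times X$, set
$$B_{\mathcal R}(w)=\mathbb E\big[\mathbf 1_{\mathcal R}(p,q)\,w^{-1}\phi(D(p,q)/w)\big].$$
A *block relation* is a union $\bigcup_iU_i\times V_i$ in which the $U_i$ are disjoint and the $V_i$ are disjoint.

**Lemma A.1 (High–low inequality).** Let $0<w\le w'\le1$, $0\le\delta\le1$ and $A\ge1$. Suppose that
$$E(K):=\big(K^{m+1}M_P(K)M_L(K)\big)^{1/2}\le AK^{-\delta}\qquad(1\le K\le1/w).$$
Then every block relation satisfies $|B_{\mathcal R}(w)-B_{\mathcal R}(w')|\lesssim A(w')^\delta\log(2/w)$.

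*Proof.* First consider a kernel $\psi$ with $\hat\psi(\lambda)=\omega(\lambda/K)$, where $K\ge1$ and $\omega$ is smooth, is supported on $\frac12\le|\lambda|\le2$, and has $C^2$ norm at most $1$. Choose a real Schwartz function $\chi$ with compact Fourier support and $\chi\ge1$ on $[-1,1]^{m-1}$. For $U\subseteq X$ put
$$G(x,y)=\chi(x)\,\mathbb E_p\big[\mathbf 1_U(p)\,\psi(y-c_p-\langle\theta_p,x\rangle)\big].$$
Plancherel's theorem in $y$ gives
$$\|G\|_2^2=\mathbb E_{p,p'}\,\mathbf 1_U(p)\mathbf 1_U(p')\int|\omega(\lambda/K)|^2\,\widehat{\chi^2}\big(\lambda(\theta_p-\theta_{p'})\big)\,e^{-2\pi i\lambda(c_p-c_{p'})}\,d\lambda .$$
The integral vanishes unless $|\theta_p-\theta_{p'}|\lesssim1/K$. In that case two integrations by parts bound it by $O(K(1+K|c_p-c_{p'}|)^{-2})$. Thus $\|G\|_2^2\lesssim KM_L(K)\mu(U)$.

The Fourier support of $G$ has radius $O(K)$. So $G=G*\zeta_K$, where $\zeta_K=K^m\zeta(K\,\cdot)$ for a fixed Schwartz function $\zeta$. Hence $|G|^2\lesssim|G|^2*|\zeta_K|$, and $\mathbb E_q|G(x_q,y_q)|^2\lesssim K^mM_P(K)\|G\|_2^2$. By Cauchy–Schwarz,
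$$\big|\mathbb E\,\mathbf 1_U(p)\mathbf 1_V(q)\,\psi(D(p,q))\big|\lesssim E(K)\sqrt{\mu(U)\mu(V)} .$$
Summing over the blocks gives $O(E(K))$.

Now split $\hat\phi(w\lambda)-\hat\phi(w'\lambda)$ smoothly into dyadic frequency ranges. The range $|\lambda|\le1$ contributes $O(w')$. The range $K$ contributes
$$\lesssim\min\{w'K,\,1,\,(wK)^{-m-1}\}\,E(K).$$
For $K\le1/w$ this is at most $A(w')^\delta$. For larger $K$, monotonicity of $M_P$ and $M_L$ gives $E(K)\le(wK)^{(m+1)/2}Aw^\delta$, and the terms decay geometrically. ∎

A linear order on $X$ is a disjoint union of $O(\log(2|X|))$ block relations: split the pairs by the first binary digit at which their ranks differ, and add the diagonal. Lemma A.1 therefore also holds for linear orders, with this extra factor.

### A.2 Ordered Incidences

**Lemma A.2.** Let $\kappa>(m+1)/2$, and let $X$ be $(\kappa,T)$-spread and linearly ordered by $\preceq$. For every fixed $\eta_0>0$, along a subsequence,
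$$\Pr\big[p\preceq q,\ |D(p,q)|\le\Lambda^{-T}\big]\ge\Lambda^{-T-\eta_0}.$$

*Proof.* Fix $\delta\in(0,1]$ with $2\kappa\ge m+1+4\delta$.

**Uniformization.** For $u,v,z\in[0,T]$ with $z\le u+v$, partition the flags into *$(u,v,z)$-cells*. A cell is specified by a grid cube of side $\Lambda^{-u}$ for $x$, a grid cube of side $\Lambda^{-v}$ with corner $\theta_0$ for $\theta$, and a grid interval of length $\Lambda^{-z}$ for $y-\langle\theta_0,x\rangle$. Pairs in a cell satisfy
$$|x_q-x_p|\lesssim\Lambda^{-u},\qquad|\theta_q-\theta_p|\lesssim\Lambda^{-v},\qquad|D(p,q)|\lesssim\Lambda^{-z}.$$
Conversely, a set whose pairs satisfy these bounds meets $O(1)$ cells. A $(u,v,u+v)$-cell lies in a $(u,v)$-box.

Any fixed number $N$ of partitions can be made uniform as follows. Record for each flag the dyadic sizes of its $N$ cells, and keep the most common record. This retains a fraction $\pi\ge\log^{-N}(2|X|)$. Then repeatedly delete any cell that retains less than $\pi/2N$ of its original size, which removes at most half of the retained flags. In each partition, the surviving cells have equal sizes up to a factor $4N/\pi$.

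Apply this to the cell partitions with parameters in a finite net, and to their common refinements. Let the mesh of the net tend to zero slowly, and round other parameters to the net. After this refinement, along a subsequence, all nonempty $(u,v,z)$-cells have mass $\approx\Lambda^{-f(u,v,z)}$. The function $f$ is non-decreasing, $(m-1)$-Lipschitz in $u$ and in $v$, and $1$-Lipschitz in $z$. These bounds hold up to $o(1)$ before taking the limit, so the convergence can be taken uniform.

Write $f(u,v)=f(u,v,u+v)$. Since $X$ is spread,
$$\kappa(u+v)\le f(u,v)\le m(u+v).$$
A $(u,v,u+v)$-cell meets $\approx\Lambda^{\Theta(u,v)}$ slope cubes of side $\Lambda^{-v-t_0}$, where $t_0>0$ is chosen below and
$$\Theta(u,v)=f(u,v+t_0,u+v)-f(u,v)\in[0,mt_0].$$
A cell with larger $u$ is covered by $O(1)$ cells with smaller $u$. Hence $\Theta$ is non-increasing in $u$.

**Choosing a cell.** We find arbitrarily small $u,v\ge0$ and $t_0>0$ such that
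$$f(u+t,v+t)-f(u,v)\ge(m+1+2\delta)t\qquad(0\le t\le T/4),\tag{6}$$
$$\Theta(u,v)-\Theta(u+t_0,v)\le\delta t_0/2.\tag{7}$$

Fix a small $\eta>0$. For $u_0\in[0,\eta]$, let $h(\tau)=f(u_0+\tau,\tau)-(m+1+2\delta)\tau$ on $[0,T/3]$. Then $h(0)\le m\eta$ and $h(\tau)\ge2\delta\tau$. So each value in $[m\eta,2m\eta]$ is attained for the last time at some $\tau\le m\eta/\delta$, and (6) holds at $(u_0+\tau,\tau)$. As $h$ is Lipschitz, these times have measure $\gtrsim\eta$. Hence (6) holds on a subset of $[0,C\eta]^2$ of positive area, where $C=1+m/\delta$.

For each $v$, the left side of (7) is nonnegative, and its integral over $u\in[0,C\eta]$ telescopes to at most $mt_0^2$. So (7) fails on a set of area $O(t_0)$. For small $t_0$, some $(u,v)$ satisfies both conditions.

Take a nonempty $(u,v,u+v)$-cell and rescale it. Until the last paragraph of the proof, masses and $B=B_\preceq$ refer to this rescaled cell. Put $s=u+v$ and $T_0=T-s$. For $0\le t\le T_0$ define
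$$\begin{aligned}f_P(t)&=f(u+t,v,s+t)-f(u,v),\\ f_L(t)&=f(u,v+t,s+t)-f(u,v),\\ f_J(t)&=f(u+t,v+t,s+t)-f(u,v).\end{aligned}$$
The first two partitions divide our cell into *point cells* of mass $\approx\Lambda^{-f_P(t)}$ and *hyperplane cells* of mass $\approx\Lambda^{-f_L(t)}$. Their nonempty intersections have mass $\approx\Lambda^{-f_J(t)}$. In the notation of Lemma A.1,
$$E(\Lambda^t)\lessapprox\Lambda^{g(t)},\qquad\text{where }2g(t)=(m+1)t-f_P(t)-f_L(t).$$

**A direct lower bound.** Fix $t>0$. Suppose that $p$ is in the hyperplane cell of a flag $r$, and $q$ is in the point cell of $r$. Then
$$D(p,q)=D(p,r)+D(r,q)+\langle\theta_r-\theta_p,x_q-x_r\rangle=O(\Lambda^{-t}).$$
Call $r$ *good* if at least a third of its hyperplane cell is $\preceq r$ and at least a third of its point cell is $\succeq r$. Each condition excludes at most a third of the flags. So good flags occur in $\gtrapprox\Lambda^{f_J(t)}$ pairs consisting of a hyperplane cell and a point cell. For each such pair, at least a ninth of the product of the two cells satisfies $p\preceq q$. For a suitable constant $C_0$, it follows that
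$$B(C_0\Lambda^{-t})\gtrapprox\Lambda^{b(t)},\qquad b(t)=t+f_J(t)-f_P(t)-f_L(t).\tag{8}$$

**The error term decays.** Let $g^*=\max_{[0,T/4]}g$, so that $g^*\ge g(0)=0$. Lemma A.1, with decay exponent $0$ and $w'=1$, gives $B(C_0\Lambda^{-t})\lessapprox\Lambda^{g^*}$ for $0<t\le T/4$. Hence $b(t)\le g^*$ on $[0,T/4]$.

On the other hand, $t+f_J(t)\ge f(u+t,v+t)-f(u,v)$, so (6) gives $b(t)\ge2g(t)+2\delta t$. Therefore
$$2g(t)+2\delta t\le g^*\qquad(0\le t\le T/4).$$
At a maximizer of $g$ this forces $g^*=0$. Consequently $g(t)\le-\delta t$ on $[0,T/4]$.

The same bound holds on $[T/4,T_0]$. There $f_P(t),f_L(t)\ge\kappa t-ms$, and we may assume $ms\le\delta T/4$.

**Conclusion.** We have $f_J(t_0)-f_P(t_0)=\Theta(u+t_0,v)$ and $f_L(t_0)\le\Theta(u,v)+t_0$. By (7), $b(t_0)\ge-\delta t_0/2$. Meanwhile, Lemma A.1 gives
$$|B(\Lambda^{-T_0})-B(C_0\Lambda^{-t_0})|\lessapprox\Lambda^{-\delta t_0}.$$
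Together with (8), this yields $B(\Lambda^{-T_0})\gtrapprox\Lambda^{-\delta t_0/2}$.

The chosen cell has mass $\gtrapprox\Lambda^{-ms}$ in $X$. Undoing the rescaling, the required probability is $\gtrapprox\Lambda^{-T-2ms-\delta t_0/2}$. Both $s$ and $t_0$ can be made arbitrarily small. ∎

### A.3 Proof of Proposition 2.4

We may assume that $c<T$. Put $r=\Lambda^{-c}$ and $\delta=\min\{1,\kappa-2\rho_m\}>0$. For $K=\Lambda^t$ with $0\le t\le T$, the sets defining $M_P(K)$ and $M_L(K)$ are covered by $O(1)$ boxes of types $(t,0)$ and $(0,t)$, respectively. So both quantities are $\lessapprox K^{-\kappa}$, and $E(K)\lessapprox K^{-\delta}$.

Fix $i$. Let $\mathcal R$ consist of the pairs for which $\lfloor\langle e_i,x_p\rangle/r\rfloor$ and $\lfloor\langle e_i,x_q\rangle/r\rfloor$ differ by at most $1$. It is a disjoint union of three block relations.

For a given $p$, the points $(x_q,y_q)$ with $(p,q)\in\mathcal R$ and $|D(p,q)|\le r$ lie in $O(r^{2-m})$ cubes of side $r$. Hence $B_{\mathcal R}(r)\lessapprox r^{\kappa+1-m}\le r^\delta$. By Lemma A.1, also $B_{\mathcal R}(2\Lambda^{-T})\lessapprox r^\delta$. Therefore
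$$\Pr\big[\,|D(p,q)|\le\Lambda^{-T},\ |\langle e_i,x_q-x_p\rangle|\le r\,\big]\lessapprox\Lambda^{-T-c\delta}.$$

Order $X$ by decreasing $\langle e_1,x\rangle$, and apply Lemma A.2 with $\eta_0=c\delta/2$. It supplies more ordered incidences than these $k$ exceptional events contain. Any remaining pair has all the required properties. ∎
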